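# A short proof of Maiorov's theorem on best approximation by radial functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $\mathcal R_n$ be the set of sums of $n$ radial functions on $\mathbf R^d$, $d\ge2$, with arbitrary centers and arbitrary continuous profiles. Maiorov proved that the error of approximating the Sobolev class $W_2^{r,d}$ on the unit ball by $\mathcal R_n$ in $L_2$ has the exact order $n^{-r/(d-1)}$, and that fixed centers on the unit sphere attain this order. We give a short elementary proof of both statements. The lower bound follows from the chain rule, a count of monomials and a moment estimate for random signs. It needs no real algebraic geometry and no entropy estimate. The upper bound follows from Jackson's theorem, the binomial formula and interpolation on the sphere.

## 1. Introduction

This note concerns the approximation of smooth functions of several variables by sums of radial functions whose centers and profiles are both free.

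For $a\in\mathbf R^d$ and $g\in C(\mathbf R)$ write $g_a(x)=g(|x-a|^2)$, where $|\cdot|$ is the Euclidean norm. We call $a$ the center and $g$ the profile of $g_a$. Put

$$\mathcal R(a_1,\dots,a_n)=\Big\{\sum_{k=1}^n g_k(|x-a_k|^2):\ g_k\in C(\mathbf R)\Big\},\qquad \mathcal R_n=\bigcup_{a_1,\dots,a_n\in\mathbf R^d}\mathcal R(a_1,\dots,a_n).$$

The radial manifold $\mathcal R_n$ is closed under multiplication by scalars, but not under addition.

Let $B^d$ and $S^{d-1}$ be the unit ball and the unit sphere. The inner product and norm of $L_2=L_2(B^d)$ are written $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$. Functions are real-valued; the complex case follows by separating real and imaginary parts. For $W,H\subset L_2$ set

$$\operatorname{dist}(f,H,L_2)=\inf_{h\in H}\|f-h\|,\qquad \operatorname{dist}(W,H,L_2)=\sup_{f\in W}\operatorname{dist}(f,H,L_2).$$

For a positive integer $r$, the Sobolev class $W_2^{r,d}$ is the unit ball of the norm

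$$\|f\|_{W_2^{r,d}}=\|f\|+\max_{|\rho|=r}\|D^\rho f\|,$$

where $\rho$ is a multi-index and $|\rho|=\rho_1+\dots+\rho_d$. The polynomials of degree at most $s$ on $\mathbf R^d$ form the space $\mathcal P_{d,s}$. The positive constants $c,c_1,\dots$ depend only on $r$ and $d$, and $C,C_1$ depend only on $d$.

The order of $\operatorname{dist}(W_2^{r,d},\mathcal R_n,L_2)$ was found by Maiorov [11], following his solution of the same problem for ridge functions [10]. He constructs an orthonormal basis on the ball, studies the moments of $g_a$ by representations of $SO(d)$, and evaluates integrals over spherical caps, with four cases for the position of $a$. His upper bound then comes from a rank computation. His lower bound uses a packing of the discrete cube and two results from [10]. One embeds a family of polynomials in the Sobolev class. The other bounds the number of sign patterns of a polynomial map, and rests on Warren's theorem [15].

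Radial manifolds were studied further by Lin, Cao and Xu [8]. Geuchen, Salanevich, Schavemaker and Voigtlaender [5] extended Maiorov's methods to multivariate ridge functions. We know of no earlier proof of the lower bound for $\mathcal R_n$ that avoids counting sign patterns.

Several ideas below are borrowed. From [10,11] we keep the plan of reproducing polynomials for the upper bound, and of separating linear from nonlinear parameters for the lower bound. The differentiation rule in Section 4 is a weak form of Hobson's formula [7]. Integration against derivatives of a test function is used for ridge functions in [4], where it leads to matrices of rank one. The choice of centers in Section 5 imitates the usual choice of ridge directions by interpolation; see [9].

Section 7 adapts a known principle: a maximum is controlled by a high moment and by the dimension of a space of powers. See Barvinok [2], Barvinok and Blekherman [3] and Harrow [6, Section 3], and compare the norming sets of Zhang and Kileel [16]. Rónyai, Babai and Ganapathy [12] used a count of monomials in place of algebraic geometry to bound the number of zero patterns.

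## 2. Main results

We prove Theorem 2.1 of [11], with the lower bound in its strong form, in which the centers may depend on the function being approximated.

**Theorem 2.1** (Maiorov). *Let $d\ge2$ and $r,n\ge1$ be integers.*

1. *For suitable $a_1,\dots,a_n\in S^{d-1}$,*
$$\operatorname{dist}(W_2^{r,d},\mathcal R(a_1,\dots,a_n),L_2)\le c_1n^{-\frac r{d-1}}.$$

2. *For all $a_1,\dots,a_n\in\mathbf R^d$,*
$$\operatorname{dist}(W_2^{r,d},\mathcal R(a_1,\dots,a_n),L_2)\ge\operatorname{dist}(W_2^{r,d},\mathcal R_n,L_2)\ge c_2n^{-\frac r{d-1}}.$$

The proof also gives Maiorov's comparison of $\mathcal R_n$ with the polynomial spaces, with explicit constants. Put $K=4e^{2d}\,d!$.

**Consequence 2.2.** *Let $d\ge2$ and $s,n\ge1$ be integers.*

1. *If $n\ge2(s+1)^{d-1}$, then $\mathcal P_{d,s}\subset\mathcal R(a_1,\dots,a_n)$ for suitable $a_1,\dots,a_n\in S^{d-1}$.*

2. *There is $f\in\mathcal P_{d,6s}$ with $\|f\|=1$ and $\operatorname{dist}(f,\mathcal R_n,L_2)^2\ge1-Kn/s^{d-1}$.*

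The argument runs as follows. Section 3 introduces the space $U_s$ spanned by the derivatives of order at most $s$ of one radial function supported in the ball. Its dimension is of order $s^d$. Section 4 shows that the moments of $g_a$ against $U_s$ depend linearly on $s+1$ numbers and polynomially on $a$, by one formula valid for all centers. Section 5, which is independent of the other sections, proves the upper bound. Section 6 proves the lower bound by choosing signs for an orthonormal basis of $U_s$ so that the signed sum has small correlation with every element of $\mathcal R_n$. The lemma that supplies these signs is proved in Section 7. Classical facts are collected in the appendix.

## 3. A space of test polynomials on the ball

Fix an integer $s\ge1$ and define

$$w(x)=\big(\max\{1-|x|^2,\,0\}\big)^{3s},\qquad U_s=\{P(D)w:\ P\in\mathcal P_{d,s}\}.$$

Since $w\in C^{2s}(\mathbf R^d)$, every $u\in U_s$ lies in $C^s(\mathbf R^d)$. It vanishes outside $B^d$, and on $B^d$ it is a polynomial of degree at most $6s$. We regard $U_s$ as a subspace of $L_2$.

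We use the unitary Fourier transform. The transform of $P(D)w$ is $P(i\xi)\hat w(\xi)$, and $\hat w\neq0$ near the origin. So the map $P\mapsto P(D)w$ is injective, and

$$\dim U_s=\binom{s+d}{d}\ge\frac{(s+1)s^{d-1}}{d!}.\tag{1}$$

The space $U_s$ satisfies a Bernstein inequality. A crude bound for the derivatives of order $s$ suffices to prove it, because an $s$th root is taken afterwards.

**Lemma 3.1.** *If $s\ge r$, then $\|u\|_{W_2^{r,d}}\le c_3s^r\|u\|$ for all $u\in U_s$.*

**Proof.** Let $[Q]$ be the sum of the absolute values of the coefficients of a polynomial $Q$. For $Q\in\mathcal P_{d,N}$, $N\ge1$, we have

$$\max_{B^d}|Q|\le[Q],\qquad[\partial_iQ]\le N[Q],\qquad[Q]\le C^N\|Q\|.$$

The first two inequalities are immediate, and the third is proved in A.1.

Let $\|u\|=1$. Taking $N=6s$, we see that each derivative of $u$ of order $s$ has norm at most $\operatorname{vol}(B^d)^{1/2}(6s)^sC^{6s}$. By Plancherel's theorem,

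$$\int_{\mathbf R^d}|\xi|^{2s}|\hat u|^2\,d\xi=\sum_{i_1,\dots,i_s=1}^d\|\partial_{i_1}\cdots\partial_{i_s}u\|^2\le(C_1s)^{2s}.$$

The measure $|\hat u|^2d\xi$ has total mass one. For $|\rho|=r\le s$, Hölder's inequality therefore gives

$$\|D^\rho u\|^2\le\int|\xi|^{2r}|\hat u|^2\,d\xi\le\Big(\int|\xi|^{2s}|\hat u|^2\,d\xi\Big)^{r/s}\le(C_1s)^{2r}.\qquad\square$$

## 4. Separation of variables in the moments of a radial function

The convolution of two radial functions is radial. This fact determines the form of all the moments of $g_a$ against $U_s$.

**Lemma 4.1.** *For every polynomial profile $g$, every $a\in\mathbf R^d$ and every $u\in U_s$,*

$$\langle g_a,u\rangle=\sum_{j=0}^s\gamma_j(g,a)\,\pi_j(a;u),\tag{2}$$

*where the numbers $\gamma_j(g,a)$ do not depend on $u$, and the polynomials $\pi_j(\cdot\,;u)\in\mathcal P_{d,s}$ do not depend on $g$.*

**Proof.** Consider

$$\Phi(a)=\int_{\mathbf R^d}g(|x-a|^2)\,w(x)\,dx=\int_{\mathbf R^d}g(|y|^2)\,w(y+a)\,dy.$$

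The first integral shows that $\Phi$ is a polynomial invariant under orthogonal transformations. Its restriction to a coordinate axis is even, so $\Phi(a)=G(|a|^2)$ for a polynomial $G$. If $u=P(D)w$, differentiation of the second integral gives

$$\langle g_a,u\rangle=P(D)\Phi(a).$$

For any polynomial $\pi$,

$$\partial_i\big(\pi(a)\,G^{(j)}(|a|^2)\big)=\partial_i\pi(a)\,G^{(j)}(|a|^2)+2a_i\pi(a)\,G^{(j+1)}(|a|^2).$$

Thus one differentiation raises both $j$ and the degree of $\pi$ by at most one. Since $\deg P\le s$, we obtain (2) with $\gamma_j(g,a)=G^{(j)}(|a|^2)$ and with polynomials $\pi_j$ determined by $P$ alone. $\square$

## 5. Polynomials as sums of radial functions with centers on the sphere

The next lemma is the first part of Consequence 2.2.

**Lemma 5.1.** *If $n\ge2(s+1)^{d-1}$, then $\mathcal P_{d,s}\subset\mathcal R(a_1,\dots,a_n)$ for suitable $a_1,\dots,a_n\in S^{d-1}$.*

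**Proof.** For $a\in S^{d-1}$ the polynomial

$$\varphi_{k,a}(x)=(|x|^2-2a\cdot x)^k=(|x-a|^2-1)^k$$

is radial with center $a$. Let $Y$ be the span of all $\varphi_{k,a}$ with $0\le k\le s$ and $a\in S^{d-1}$. It has finite dimension. We show that $\mathcal P_{d,s}\subset Y\subset\mathcal R(a_1,\dots,a_n)$.

*The first inclusion.* Let $\mathcal H_l$ be the space of homogeneous harmonic polynomials of degree $l$. On the sphere, its elements are orthogonal to all polynomials of lower degree (see A.2). For $h\in\mathcal H_l$ put

$$Th(x)=\int_{S^{d-1}}(a\cdot x)^l\,h(a)\,da.$$

Then $Th\in\mathcal H_l$. This is clear for $l\le1$, and for $l\ge2$ we have $\Delta Th=l(l-1)\int(a\cdot x)^{l-2}h(a)\,da=0$. If $Th=0$, then $h$ is orthogonal on the sphere to every monomial of degree $l$, hence to itself, so $h=0$. Therefore $T$ maps $\mathcal H_l$ onto $\mathcal H_l$.

Let $N=2j+l\le s$ with $j,l\ge0$. By the binomial formula, $Y$ contains

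$$\int_{S^{d-1}}\varphi_{j+l,a}(x)\,h(a)\,da=\sum_{i=0}^{j+l}\binom{j+l}{i}(-2)^i\,|x|^{2(j+l-i)}\int_{S^{d-1}}(a\cdot x)^i\,h(a)\,da.$$

The terms with $i<l$ vanish. Those with $i>l$ have degree $2(j+l)-i<N$. The term with $i=l$ is a nonzero constant times $|x|^{2j}Th(x)$. Hence

$$|x|^{2j}\mathcal H_l\subset Y+\mathcal P_{d,N-1},$$

where $\mathcal P_{d,-1}=\{0\}$. By A.2, the spaces $|x|^{2j}\mathcal H_l$ with $2j+l=N$ span the homogeneous polynomials of degree $N$. Induction on $N$ gives $\mathcal P_{d,s}\subset Y$.

*The second inclusion.* On the sphere, the square of the last coordinate can be expressed through the other coordinates. So the restrictions of $\mathcal P_{d,s}$ to $S^{d-1}$ form a space of dimension at most $2(s+1)^{d-1}\le n$. Choose $a_1,\dots,a_n\in S^{d-1}$ whose evaluation functionals span the dual of this space. For each $a\in S^{d-1}$ there are then numbers $\lambda_i(a)$ with

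$$Q(a)=\sum_{i=1}^n\lambda_i(a)\,Q(a_i)\qquad\text{for all }Q\in\mathcal P_{d,s}.$$

For fixed $x$ and $k\le s$, apply this to $Q(a)=(|x|^2-2a\cdot x)^k$. We get $\varphi_{k,a}=\sum_i\lambda_i(a)\varphi_{k,a_i}\in\mathcal R(a_1,\dots,a_n)$. $\square$

**Proof of Theorem 2.1** (Upper bound). For $n<2^d$, approximate by zero, with error at most one. For $n\ge2^d$, let $s\ge1$ be the largest integer with $2(s+1)^{d-1}\le n$. Then $n<2(3s)^{d-1}$. With the centers of Lemma 5.1, Jackson's theorem (A.3) gives

$$\operatorname{dist}(W_2^{r,d},\mathcal R(a_1,\dots,a_n),L_2)\le\operatorname{dist}(W_2^{r,d},\mathcal P_{d,s},L_2)\le cs^{-r}\le c_1n^{-\frac r{d-1}}.\qquad\square$$

## 6. A polynomial far from the radial manifold

The following lemma replaces both the count of sign patterns and the packing argument. Its proof is in Section 7.

**Lemma 6.1.** *Let $m,p,q,s\ge1$ be integers. Let $\psi_1,\dots,\psi_q:\mathbf R^p\to\mathbf R^m$ be maps whose coordinates are polynomials of degree at most $s$, and put*

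$$X=\Big\{\sum_{j=1}^q\gamma_j\psi_j(\sigma):\ \gamma\in\mathbf R^q,\ \sigma\in\mathbf R^p\Big\}.$$

*Then there is $\varepsilon^*\in\{-1,1\}^m$ such that*

$$(\varepsilon^*\cdot v)^2\le4q\binom{qs+p}{p}^{1/q}|v|^2\qquad\text{for all }v\in X.$$

The next theorem contains the second part of Consequence 2.2.

**Theorem 6.2.** *For all integers $s,n\ge1$ there is $f\in U_s$ with $\|f\|=1$ and*

$$\operatorname{dist}(f,\mathcal R_n,L_2)^2\ge1-\frac{Kn}{s^{d-1}}.$$

**Proof.** By the Weierstrass theorem, every element of $\mathcal R_n$ is a uniform limit on $B^d$ of sums

$$R(x)=\sum_{k=1}^ng_k(|x-a_k|^2)$$

with polynomial profiles $g_k$ of unrestricted degree. It suffices to consider such sums.

Let $u_1,\dots,u_m$ be any orthonormal basis of $U_s$, and put $v(R)=(\langle R,u_i\rangle)_{i=1}^m$. Bessel's inequality gives $|v(R)|\le\|R\|$. By Lemma 4.1,

$$v(R)=\sum_{k=1}^n\sum_{j=0}^s\gamma_j(g_k,a_k)\,\big(\pi_j(a_k;u_i)\big)_{i=1}^m.$$

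So all the vectors $v(R)$ lie in a single set $X$ as in Lemma 6.1, with

$$\sigma=(a_1,\dots,a_n),\qquad p=dn,\qquad q=(s+1)n.$$

The dependence of $\gamma_j(g_k,a_k)$ on $a_k$ does no harm, since $\gamma$ is unrestricted in the definition of $X$. From $\binom Mp\le(eM/p)^p$ and $s+1\le e^s$ we get

$$\binom{qs+p}{p}\le\big(e(s+1)^2\big)^{dn}\le e^{2dq}.$$

Take $\varepsilon^*$ from Lemma 6.1 and set $f=m^{-1/2}\sum_i\varepsilon_i^*u_i$. Then $\|f\|=1$. By (1), every $R$ satisfies

$$\langle f,R\rangle^2=\frac{(\varepsilon^*\cdot v(R))^2}{m}\le\frac{4e^{2d}(s+1)n}{m}\,\|R\|^2\le\theta^2\|R\|^2,\qquad\theta=\Big(\frac{Kn}{s^{d-1}}\Big)^{1/2}.$$

Consequently $\|f-R\|^2\ge1-2\theta\|R\|+\|R\|^2\ge1-\theta^2$. $\square$

**Proof of Theorem 2.1** (Lower bound). Let $s$ be the least integer with $s\ge r$ and $s^{d-1}\ge2Kn$. Then $s\le c_4n^{1/(d-1)}$. The function $f$ of Theorem 6.2 is at distance at least $1/\sqrt2$ from $\mathcal R_n$, and $f/(c_3s^r)\in W_2^{r,d}$ by Lemma 3.1. Since $\mathcal R_n$ is closed under multiplication by scalars,

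$$\operatorname{dist}(W_2^{r,d},\mathcal R_n,L_2)\ge\frac1{\sqrt2\,c_3s^r}\ge c_2n^{-\frac r{d-1}}.$$

The other inequality in part 2 holds because $\mathcal R(a_1,\dots,a_n)\subset\mathcal R_n$. $\square$

**Remark 6.3.** As noted in [11], continuous ridge functions are uniform limits of radial functions on $B^d$. Indeed, for $|\omega|=1$ the function $(t^2-|x-t\omega|^2)/(2t)$ tends to $\omega\cdot x$ uniformly on $B^d$ as $t\to\infty$. So the argument above also proves the lower bound of [10] for sums of $n$ ridge functions.

## 7. Proof of Lemma 6.1

Write $\mathbf E$ for the average over $\varepsilon\in\{-1,1\}^m$. To each $v=\sum_j\gamma_j\psi_j(\sigma)\in X$ attach the function

$$F_v(\varepsilon)=(\varepsilon\cdot v)^q.$$

As a polynomial in $(\gamma,\sigma)$, it is homogeneous of degree $q$ in $\gamma$ and has degree at most $qs$ in $\sigma$. The number of such monomials is

$$M=\binom{2q-1}{q}\binom{qs+p}{p}\le4^q\binom{qs+p}{p}.$$

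Their coefficients are functions of $\varepsilon$ alone. Hence all the $F_v$ lie in one linear space of functions on $\{-1,1\}^m$, of dimension at most $M$.

Let $(\phi_i)$ be an orthonormal basis of this space for the inner product $\mathbf E(FG)$. Since $\mathbf E\sum_i\phi_i^2\le M$, there is a point $\varepsilon^*$ with $\sum_i\phi_i(\varepsilon^*)^2\le M$. Expanding $F_v$ in this basis and applying the Cauchy–Schwarz inequality, we obtain

$$(\varepsilon^*\cdot v)^{2q}=F_v(\varepsilon^*)^2\le M\,\mathbf E(\varepsilon\cdot v)^{2q}\qquad\text{for all }v\in X.\tag{3}$$

It remains to use Khintchine's inequality, in the form

$$\mathbf E(\varepsilon\cdot v)^{2q}\le1\cdot3\cdots(2q-1)\,|v|^{2q}\le q^q|v|^{2q}.\tag{4}$$

To verify the first step, expand the power. Only terms with all exponents even survive averaging. These terms do not decrease when the $\varepsilon_i$ are replaced by independent standard Gaussian variables, and the middle expression is the resulting Gaussian moment. The second step is the inequality of arithmetic and geometric means.

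Substituting (4) in (3) and taking $q$th roots proves the lemma. $\square$

## Appendix A

### A.1. Coefficients of a polynomial

We show that $[Q]\le C^N\|Q\|$ for $Q\in\mathcal P_{d,N}$, $N\ge1$.

The Legendre polynomials satisfy $\ell_0=1$, $\ell_1=t$ and $(j+1)\ell_{j+1}=(2j+1)t\ell_j-j\ell_{j-1}$. By induction, $[\ell_j]\le3^j$. The products

$$\Lambda_\rho(x)=\prod_{i=1}^d\sqrt{2\rho_i+1}\;\ell_{\rho_i}(\sqrt d\,x_i),\qquad|\rho|\le N,$$

form an orthonormal basis of $\mathcal P_{d,N}$ for normalized Lebesgue measure on the cube $I=[-d^{-1/2},d^{-1/2}]^d\subset B^d$. Since $\sqrt{2j+1}\le2^j$, we have $[\Lambda_\rho]\le(6\sqrt d)^N$.

The expansion of $Q$ in this basis has at most $(N+1)^d\le2^{dN}$ terms. Each coefficient is at most $\operatorname{vol}(I)^{-1/2}\|Q\|$ in absolute value. Therefore

$$[Q]\le\operatorname{vol}(I)^{-1/2}\big(2^d\cdot6\sqrt d\big)^N\|Q\|\le C^N\|Q\|.$$

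### A.2. Harmonic polynomials

We use two standard facts [13, Chapter IV, Section 2].

1. Every homogeneous polynomial of degree $N$ on $\mathbf R^d$ is a sum of terms $|x|^{2j}h(x)$ with $h\in\mathcal H_l$ and $2j+l=N$.

2. The spaces $\mathcal H_l$ are mutually orthogonal in $L_2(S^{d-1})$.

Together they imply that $\mathcal H_l$ is orthogonal on the sphere to $\mathcal P_{d,l-1}$.

### A.3. Jackson's theorem

For integers $r,s\ge1$,

$$\operatorname{dist}(W_2^{r,d},\mathcal P_{d,s},L_2)\le cs^{-r}.$$

See [14], or [5, Proposition 2.5] for the statement on the ball. The Sobolev norm used in [5] is equivalent to ours [1]. Sections A.2 and A.3 are needed only for the upper bound.
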